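\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\algname}[1]{{\small\sf #1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Randomized PipeDream in One Identity:\\A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous pipeline training computes gradients on models whose stages have
different ages. \citet{ilin2026} model this effect by Randomized PipeDream
(\algname{RPD}) and prove a three-term nonconvex convergence bound. Our first
contribution is a short, self-contained proof of their theorem with the same
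constants. Instead of building a recursion from the descent lemma, we look at
one random point on the path of the iterates. This gives an exact identity
whose three terms are bounded by the three terms of the theorem. Our second
contribution is a by-product: for $S$ stages and delay $\delta$, the factor
$\delta^2$ in the bound can be lowered to $\delta+\delta(\delta-1)/S$. At the
delay scale of PipeDream, this replaces $S^4$ by $S^3$.
\end{abstract}

\section{Introduction}

A network that is too large for one accelerator can be cut into consecutive
stages, each held by its own device. PipeDream (\algname{PD})
\citep{narayanan2019} keeps the devices busy by letting each stage update its
weights while other microbatches are still in transit. As a result, gradients
are evaluated at a patchwork of old weights.

\citet{ilin2026} capture this situation with \algname{RPD}, a block
stochastic-gradient method with stale reads. Their main theorem bounds its
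average squared gradient norm by an optimization term, a stochastic term, and a
staleness term. Their proof follows the usual pattern for SGD. After two
preparatory lemmas, it applies the descent lemma, turns the result into a
one-step recursion through successive substitutions, and sums the recursion.
We know of no other proof of this theorem in the literature.

We make two contributions.
\begin{enumerate}
\item We derive the theorem from a single identity. Its first term is the
average slope of the objective along the path of the iterates. Its other two
terms are controlled by one observation: a step changes the gradient by at most
$\gamma LG$. The proof uses no auxiliary lemma and no recursion
(Theorem~\ref{thm:main}).
\item We estimate the last term more carefully and gain a factor of order
$\min\{\delta,S\}$ in the staleness penalty (Corollary~\ref{cor:blocks}). This
refinement is not needed for the first contribution.
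\end{enumerate}

\subsection{Notation}
Norms and inner products are Euclidean. Appendix~\ref{app:notation} lists the
symbols.

\section{Related Work}

\paragraph{Theory of pipeline-parallel training.}
The algorithm, the assumptions, and the bound that we reprove are due to
\citet{ilin2026}. \citet{jung2026} analyze Adam-type updates under
stage-dependent delays. \citet{maranjyan2026} analyze conditional-gradient
updates under the ordered pipeline schedule and a Kurdyka--\L{}ojasiewicz
condition. These two works concern other algorithms and do not give the
\algname{RPD} bound.

\paragraph{Stale and biased gradients.}
Writing a stale model as the current model with some recent updates removed is
standard in asynchronous coordinate methods
\citep{avron2015,liu2015,lian2015}, and we borrow this description. The closest
predecessor of the \algname{RPD} theorem is Theorem~3 of \citet{lian2015}. It
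assumes bounded variance instead of bounded gradients and has a staleness term
linear in the delay, but it needs a delay-dependent stepsize. Expanding the
squared difference of the fresh and stale gradients is a device used there and
by \citet{ilin2026}. \citet{ajalloeian2020} obtain a similar three-term bound
for SGD with a biased oracle, again through a descent recursion. Our count of
overlapping updates in Corollary~\ref{cor:blocks} follows the idea behind
sparsity arguments for \algname{Hogwild!} \citep{recht2011,mania2017}.

\paragraph{Gradients at random points of a segment.}
The change of a function over a segment equals its expected derivative at a
uniform point of the segment. \citet{zhang2020} used this fact in nonsmooth
nonconvex optimization, and \citet{cutkosky2023} built on it an exact formula
for the total progress of a method. We take the idea from them. Their
algorithms query a gradient at the random point, whereas here the point appears
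only in the analysis.

\section{Background: What Does Randomized PipeDream Do?}

The goal is to minimize
\[
f(w)=\frac1M\sum_{m=1}^M f_m(w),
\qquad w=\bigl(w^{(1)},\dots,w^{(S)}\bigr)\in\R^d,
\]
where each $f_m$ is differentiable and $w^{(s)}$ holds the weights of stage
$s$. Let $\nabla_s f_m(w)\in\R^d$ be $\nabla f_m(w)$ with every block other than
$s$ set to zero, so that $\sum_s\nabla_s f_m=\nabla f_m$.
Algorithm~\ref{alg:rpd} states the method in this notation. Delays are integers,
so we may take their bound $\delta$ to be an integer.

\begin{algorithm}[H]
\caption{Randomized PipeDream (\algname{RPD}) \citep{ilin2026}}
\label{alg:rpd}
\begin{algorithmic}[1]
\STATE Input: $w_0\in\R^d$ and a stepsize $\gamma>0$
\FOR{$k=0,1,2,\dots$}
\STATE Choose read times $j_k^{(1)},\dots,j_k^{(S)}\in\{0,\dots,k\}$, possibly
depending on the past
\STATE Let $z_k$ be the model whose block $s$ is $w^{(s)}_{j_k^{(s)}}$ for
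every $s$
\STATE Draw $(s_k,m_k)\in\{1,\dots,S\}\times\{1,\dots,M\}$
\STATE Set $g_k=\nabla_{s_k}f_{m_k}(z_k)$ and $w_{k+1}=w_k-\gamma g_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{A stale read undoes recent steps.}
Step $t<k$ changes only block $s_t$. It is missing from $z_k$ exactly when that
block was read at time $t$ or earlier. Therefore
\begin{equation}\label{eq:undo}
z_k=w_k+\gamma\sum_{t\in J_k}g_t,
\qquad J_k=\bigl\{t: j_k^{(s_t)}\le t<k\bigr\}.
\end{equation}

\section{Randomized PipeDream: One Identity, Three Terms}

Join $w_0,\dots,w_K$ by straight segments and stop at a uniformly random time.
Three gradients are attached to that moment: the one at the last iterate, the
one at its stale read, and the one at the stopping point. Comparing them gives
the following result.

\begin{theorem}[Convergence of \algname{RPD}]\label{thm:main}
In Algorithm~\ref{alg:rpd}, let $(s_k,m_k)$ be uniform conditionally on the past
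and on the read times $j_k$. Assume that
\begin{itemize}
\item[(i)] $f\ge f_\star$ on $\R^d$;
\item[(ii)] $\nabla f$ is $L$-Lipschitz;
\item[(iii)] $\norm{\nabla_s f_m(z_k)}\le G$ almost surely, for all $k,m,s$;
\item[(iv)] $k-j_k^{(s)}\le\delta$ for all $k,s$.
\end{itemize}
Put $\Delta_0=f(w_0)-f_\star$. Then, for every $\gamma>0$ and $K\ge1$,
\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}
\E\bigl[\norm{\nabla f(w_k)}^2+\norm{\nabla f(z_k)}^2\bigr]
\le\frac{2S\Delta_0}{\gamma K}+\gamma SLG^2+\gamma^2L^2\delta^2G^2 .
\end{equation}
\end{theorem}

Appendix~\ref{app:proof} contains the proof. Dropping $\norm{\nabla f(z_k)}^2$
and restricting to $\gamma\le1/L$ gives exactly Theorem~4.1 of
\citet{ilin2026}. Their argument can also be made to give \eqref{eq:main}, since
it discards the extra term and never uses the stepsize restriction.

\paragraph{In what sense is the proof simpler?}
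The earlier proof carries an inequality for $\E[f(w_{k+1})]$ through a chain of
estimates, and the three terms take their final form only after summation and
rescaling. It uses smoothness in two forms: the descent lemma for the stochastic
term, and the Lipschitz condition for the staleness term. Here the left side of
\eqref{eq:main} is written at once as an exact sum of three terms, and each is
bounded separately. The descent lemma and the recursion do not appear. The
stochastic and staleness terms come from the same estimate, applied to a
fraction of a step forward and to at most $\delta$ steps backward.

The earlier proof was already elementary, so the gain is modest. It lies in
length and structure, not in a new estimate. The content of the two earlier
lemmas, unbiasedness and the distance to the stale read, is still needed, and we
derive each directly. Our one tool from analysis, the fundamental theorem of
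calculus, is also the starting point of the usual proof of the descent lemma.

\section{Scaling with the Number of Stages}

The last term of the identity is the mean squared gradient error caused by
staleness, so any better estimate of this error improves the theorem. One such
estimate comes from the orthogonality of steps in different blocks.

\begin{corollary}[Smaller staleness term]\label{cor:blocks}
Under the assumptions of Theorem~\ref{thm:main}, inequality \eqref{eq:main}
holds with $\delta^2$ replaced by
\[
D=\delta+\frac{\delta(\delta-1)}{S}\le\delta^2 .
\]
\end{corollary}

The proof is in Appendix~\ref{app:blocks}. For $\Delta_0,L,G>0$, the stepsize
$\gamma=\sqrt{2\Delta_0/(LG^2K)}$ then yields
\[
\frac1K\sum_{k=0}^{K-1}\E\norm{\nabla f(w_k)}^2
\le 2SG\sqrt{\frac{2L\Delta_0}{K}}+\frac{2L\Delta_0D}{K}.
\]
To model steady-state \algname{PD}, \citet[Proposition~4.1]{ilin2026} take
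$\delta=S^2-S/2+O(1)$, which leads them to the rate $\cO(S/\sqrt K+S^4/K)$. For
that delay $D=\cO(S^3)$, so the rate improves to $\cO(S/\sqrt K+S^3/K)$. The
improvement uses the random choice of stages. It is a statement about
\algname{RPD}, not about the deterministic \algname{PD} schedule, and we do not
claim that it is optimal.

\section{Conclusion}

The \algname{RPD} convergence bound is a term-by-term estimate of one identity.
The three terms record the total decrease of the objective, the change of the
gradient within a step, and its change over the steps that the stale read
missed. This view gives a short proof with the original constants and isolates
the one place where the delay matters.

\appendix

\section{Table of Notation}\label{app:notation}

\begin{center}
\begin{tabular}{rl}
\toprule
$S,\ M,\ K$ & Numbers of stages, mini-batches, and block updates\\
$\gamma,\ L,\ G,\ \delta$ & Stepsize, smoothness constant, block-gradient bound,
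delay bound\\
$w_k,\ z_k,\ g_k$ & Iterate, stale read, and sampled block gradient\\
$J_k$ & Steps contained in $w_k$ but missing from $z_k$\\
$\kappa+\theta$ & Uniform random time in $[0,K]$\\
$a,\ b,\ c$ & Gradients of $f$ at $w_\kappa$, $z_\kappa$, and
$w_\kappa-\theta\gamma g_\kappa$\\
\bottomrule
\end{tabular}
\end{center}

\section{Convergence of RPD}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw $\kappa\in\{0,\dots,K-1\}$ and $\theta\in[0,1]$ uniformly, independently of
each other and of the run, and set
\[
a=\nabla f(w_\kappa),\qquad b=\nabla f(z_\kappa),\qquad
c=\nabla f(w_\kappa-\theta\gamma g_\kappa).
\]
By (iii), every step has length at most $\gamma G$, so all random variables
below are bounded.

Given $\kappa$, the vectors $a$ and $b$ are fixed before $(s_\kappa,m_\kappa)$
is drawn, and the mean of $Sg_\kappa$ over this draw is
$\frac1M\sum_{m,s}\nabla_sf_m(z_\kappa)=b$. Hence
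$\E\inner ab=S\,\E\inner a{g_\kappa}$, and expanding $\norm{a-b}^2$ gives
\begin{equation}\label{eq:identity}
\boxed{\;
\E\bigl[\norm a^2+\norm b^2\bigr]
=2S\,\E\inner c{g_\kappa}+2S\,\E\inner{a-c}{g_\kappa}+\E\norm{a-b}^2 .
\;}
\end{equation}
The left side is that of \eqref{eq:main}.

Along the polygonal path that visits $w_k$ at time $k$, the derivative of $f$ at
time $\kappa+\theta$ is $-\gamma\inner c{g_\kappa}$. This time is uniform on
$[0,K]$. By the fundamental theorem of calculus and (i), the first term is
\[
2S\,\frac{f(w_0)-\E f(w_K)}{\gamma K}\le\frac{2S\Delta_0}{\gamma K}.
\]

The gradient $c$ is taken a fraction $\theta$ of a step away from $w_\kappa$. By
\eqref{eq:undo} and (iv), $b$ is taken at most $\delta$ steps away. So (ii)
gives
\[
\norm{a-c}\le\theta\,\gamma LG,\qquad \norm{a-b}\le\delta\,\gamma LG .
\]
Since $\norm{g_\kappa}\le G$ and $\E\theta=\frac12$, the second term is at most
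$\gamma SLG^2$. The third is at most $\gamma^2L^2\delta^2G^2$.
\end{proof}

\section{Scaling of the Staleness Term}\label{app:blocks}

\begin{proof}[Proof of Corollary~\ref{cor:blocks}]
Fix $k$ and let $W$ be the set of integers $t\ge0$ with $k-\delta\le t<k$. This
set is deterministic, has at most $\delta$ elements, and contains $J_k$. Vectors
supported on different blocks are orthogonal, so (iii) gives
$\inner{g_t}{g_u}\le G^2\,\mathbf 1\{s_t=s_u\}$. By \eqref{eq:undo},
\[
\norm{z_k-w_k}^2=\gamma^2\sum_{t,u\in J_k}\inner{g_t}{g_u}
\le\gamma^2G^2\sum_{t,u\in W}\mathbf 1\{s_t=s_u\}.
\]
The last sum does not involve the read times. For $t\ne u$, the later of
$s_t,s_u$ is uniform given the earlier one, so they agree with probability
$1/S$. Thus
\[
\E\norm{z_k-w_k}^2
\le\gamma^2G^2\Bigl(\delta+\frac{\delta(\delta-1)}{S}\Bigr)=\gamma^2G^2D .
\]
Averaging over $k$ and using (ii), the third term of \eqref{eq:identity} is at
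most $\gamma^2L^2DG^2$. The bounds on the other two terms are unchanged.
\end{proof}

\end{document}
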